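\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\ball{\mathbb B}
\def\cB{\mathcal B}
\def\cR{\mathcal R}
\def\hR{\widehat{\mathcal R}}
\def\bR{\overline{\mathcal R}}
\def\Rz{\mathcal R_{\mathrm z}}
\def\bRz{\overline{\mathcal R}_{\mathrm z}}
\def\Cal{\mathcal E_{\mathrm{cal}}}
\def\eps{\epsilon}
\def\tx{\tilde x}
\def\one{\mathbf 1}

\title{\textbf{Early stopping is necessary for shallow ReLU networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow ReLU networks trained by gradient descent on the logistic loss are known to be consistent when stopped early. This work shows that the stopping is necessary, and determines when it must happen. Both layers are trained with a constant step size from a standard initialization, the width is at least polynomial in the sample size $n$, and the inputs have a bounded density in any fixed dimension $d\ge3$. On every noisy problem, the network is asymptotically calibrated after $t\to\infty$ steps if and only if $t=o(n^{1+3/d})$. Past a constant multiple of $n^{1+3/d}$ steps, its misclassification rate stays bounded away from the Bayes rate forever, including after the weights have left the kernel regime. The overfitting is tempered: the error is bounded above by a power of the noise level. The main tool is a margin guarantee, valid for all time, for discrete gradient descent on unsmoothed ReLU networks.
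\end{abstract}

\section{Overview and main result}

Ji, Li, and Telgarsky \cite{JLT} proved that a wide shallow ReLU network, trained by gradient descent and stopped early, learns every binary classification problem with bounded inputs. They left open whether the stopping is needed. Their evidence was a lower bound for univariate local interpolation rules. It was not shown to apply to networks, and they cautioned that higher dimensions might behave differently.

The question is difficult because the logistic loss drives the weights to infinity. At any fixed width, training therefore outlasts every approximation around initialization, and there is no formula for the predictor that emerges. This work answers the question for networks with both layers trained, in every fixed dimension $d\ge 3$.

\begin{enumerate}
\item \textbf{Early stopping is necessary.}
On noisy data, every iterate with small training loss has excess misclassification error at least a constant, however large the sample. Nothing is assumed about convergence, or about optimality of the limit.

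\item \textbf{The deadline is $n^{1+3/d}$ steps.}
Stopping at any diverging time of smaller order recovers the true conditional model. No time of this order or larger does.

\item \textbf{Missing the deadline has bounded cost.}
If labels are flipped with a small probability $p$, the excess error of all late iterates lies between two powers of $p$. This is the \emph{tempered overfitting} observed in experiments \cite{Mallinar}.
\end{enumerate}

Two tools may be useful elsewhere. One is a chain rule for the ReLU along discrete trajectories, which makes margins essentially monotone under gradient descent. The other shows that shallow networks of moderate norm cannot confine their response to noisy labels to narrow spikes.

\subsection{Main result: the window of consistent stopping times}

Let $\mu$ be a distribution on $\ball\times\{\pm1\}$, where $\ball$ is the unit ball of $\R^d$, with marginal $\mu_x$ and conditional $p_y(x):=\Pr[Y=1\mid X=x]$. Given an iid sample $((x_i,y_i))_{i=1}^n$, put
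\[
\ell(z):=\ln(1+e^{-z}),\qquad
\hR(f):=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad
\cR(f):=\E\,\ell(Yf(X)).
\]
With $\phi(z):=1/(1+e^{-z})$, the misclassification and calibration errors are
\[
\Rz(f):=\Pr[\operatorname{sgn}f(X)\ne Y],\qquad
\Cal(f):=\int(\phi(f)-p_y)^2\,d\mu_x .
\]
Let $\bR$ and $\bRz$ be the infima of $\cR$ and $\Rz$ over measurable functions. Call $\mu$ \emph{noisy} if $p_y\notin\{0,\frac12,1\}$ on a set of positive measure.

Write $\sigma(z):=\max\{0,z\}$, and append a bias coordinate via $\tx:=(x,1)/\sqrt2$. The network is
\[
f(x;a,W):=\sum_{j=1}^m a_j\,\sigma(w_j^\top\tx).
\]
Initially the rows $w_j$ are standard Gaussians and the $a_j$ are uniform on $\{\pm\rho/\sqrt m\}$, all independent. Here $\rho\in[0,1]$ is a temperature, and $\rho=1$ is the usual scaling. Training is by gradient descent on both layers, with the convention $\sigma'(0)=1$:
\[
(a_{t+1},W_{t+1}):=(a_t,W_t)-\eta\nabla\hR(a_t,W_t),\qquad f_t:=f(\cdot\,;a_t,W_t).
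\]
Throughout, \emph{with high probability} means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{thm:main}
Fix $d\ge3$, and suppose $\mu_x$ has a density bounded by $D$. For each $n$, choose any width $m\ge n^5$, any $\rho\in[0,1]$, and step size $\eta:=1/(8(d+1)m)$. Define
\[
T_n:=n^{1+3/d}.
\]
\begin{enumerate}
\item If $t_n\to\infty$ and $t_n/T_n\to0$, then $\Cal(f_{t_n})\to0$ and $\Rz(f_{t_n})\to\bRz$ in probability.

\item If $\mu$ is noisy, then for every $\xi>0$ there is $c_{\mu,\xi}>0$ such that, with high probability,
\[
\Cal(f_t)\ge c_{\mu,\xi}\qquad\text{for all }t\ge\xi T_n .
\]

\item If $\mu$ is noisy and $p:=\bRz$, there are $K,\eps_0,c_\mu>0$, depending only on $\mu$, such that the following holds with high probability. Every $t\ge KT_n$ has $\hR(f_t)\le\eps_0$, and every $t$ with $\hR(f_t)\le\eps_0$ satisfies
\[
p+c_\mu\ \le\ \Rz(f_t)\ \le\ C\,p^{d/(d+3)}\ln^2(1/p).
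\]
If $\min\{p_y,1-p_y\}\equiv p$, one may take $c_\mu=c\,(1-2p)\,p^{3/2}$. The constants $c,C>0$ depend only on $d$ and $D$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some consequences and limitations follow.
\begin{enumerate}
\item \textbf{(An exact criterion.)}
For noisy $\mu$ and $t_n\to\infty$, the first two parts show that $\Cal(f_{t_n})\to0$ in probability if and only if $t_n=o(T_n)$. For misclassification, the first and third parts locate the transition at the same scale.

\item \textbf{(All iterates at once.)}
A single event covers the whole infinite trajectory. No data-dependent choice among the late iterates can restore consistency. The bounds persist while $\|W_t-W_0\|\to\infty$, which does occur (Theorem~\ref{thm:margin}).

\item \textbf{(General conditional models.)}
The function $p_y$ need only be measurable. Some noise is required for the lower bounds: when $\bRz=0$, the proof of the upper bound gives $\Rz(f_{t_n})\to0$ whenever $t_n/T_n\to\infty$.

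\item \textbf{(Scope.)}
The initial predictor is that of \cite{JLT}, but there the outer layer is frozen, whereas here it is trained. The frozen variant and the dimensions $d\le2$ are not covered; see Section~\ref{sec:open}.
\end{enumerate}
\end{remark}

\subsection{What survives once the features move?}

Late in training, the features may bear no resemblance to their initial values. The next result says that the margin available from the initial features is nevertheless kept forever, up to an absolute constant. It is deterministic and holds in every dimension. Write
\[
\Gamma_t:=\ln(1/\hR(f_t)),\qquad \Lambda_t:=\max\{2,\Gamma_t\}.
\]

\begin{theorem}\label{thm:margin}
There is an absolute constant $K_0$ with the following property. Take any $n$ examples in $\ball\times\{\pm1\}$, any initialization with $\|a_0\|\le1$, and any step size $0<\eta\le1/(4\|W_0\|^2)$. Let $\gamma>0$, put $\kappa:=\gamma\|W_0\|$, and suppose that
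\begin{itemize}
\item[(H1)] some unit vector $u$ has $y_if(x_i;u,W_0)\ge2\kappa$ for all $i$;
\item[(H2)] some $\bar a$ with $\|\bar a-a_0\|\le1/\kappa$ has $|f(x_i;\bar a,W_0)|\le1$ for all $i$;
\item[(H3)] $\gamma^{-2}\ge\ln(2n)$ and $\|W_0\|\ge K_0\gamma^{-2}$.
\end{itemize}
Then $t_\star:=\min\{t:\|a_t\|\ge\kappa/4\}$ is finite, and the following hold.
\begin{enumerate}
\item For $t\le t_\star$, the risk $\hR(f_t)$ is nonincreasing, $\|W_t\|\le\frac32\|W_0\|$, and
\[
4\|W_t-W_0\|\le\|a_t-a_0\|\le16\Lambda_t/\kappa .
\]
\item For all $t\ge t_\star$,
\[
\Gamma_t\ge\frac{\gamma}{60}\|a_t\|\|W_t\|+\gamma^{-2}
\qquad\text{and}\qquad
\min_i\frac{y_if_t(x_i)}{\|a_t\|\|W_t\|}\ge\frac\gamma{60}.
\]
Moreover, $\hR(f_t)\to0$ and $\|W_t\|\to\infty$.
\end{enumerate}
\end{theorem}

Condition (H2) says that the initial outputs are cheap to cancel, and is trivial if $a_0=0$. For Gaussian weights, (H3) asks for width of order $\gamma^{-4}$. The constant-factor loss is important: any loss growing with $n$ would make the lower bounds in Theorem~\ref{thm:main} vanish.

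\subsection{Related work}

\paragraph{Overfitting in networks.}
The closest result is due to Kornowski, Yehudai, and Shamir \cite{KYS}. For uniform inputs on an interval and a constant target flipped with probability $p$, they show that KKT points of the margin problem have clean error between constant multiples of $p^5$ and $\sqrt p$. They also prove benign overfitting when $d$ is polynomially larger than $n$, and study the intermediate dimensions experimentally. Joshi, Vardi, and Srebro \cite{JVS} analyze univariate minimum-norm regression. Theorem~\ref{thm:main} treats fixed multivariate dimension, general targets, and the iterates themselves.

\paragraph{Kernels, Sobolev spaces, and linear models.}
In fixed dimension, inconsistency of interpolation is known for kernel regression \cite{RZ,Buchholz}. It extends to overfitting estimators of moderate Sobolev norm, including networks in the kernel regime \cite{Haas,Karhadkar}. The plan of bounding the norm with bump functions and then ruling out spikes comes from these works. Their second step uses Sobolev regularity, which is not available here after the features move. Early stopping is well understood for kernel regression \cite{RWY}, and is provably better than interpolation in overparameterized linear logistic regression \cite{WBTY}. The first part of Theorem~\ref{thm:main} adapts the regret argument of \cite{JLT}, whose consistency theorem uses $o(n)$ steps.

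\paragraph{Margins.}
Lyu and Li \cite{LL} showed that a smoothed margin increases along gradient flow, and along gradient descent for smooth networks. They asked about the nonsmooth discrete case. Schechtman and Schreuder \cite{SS} describe the limit points in that case, assuming a positive normalized margin late in training. The idea of reaching a good margin near initialization and then invoking monotonicity is due to Telgarsky \cite{Tel}, who obtains for gradient flow a margin of the order of the squared tangent kernel margin. Theorem~\ref{thm:margin} is in discrete time and is linear in the random feature margin. Some restriction on initialization is natural, since very small initial weights can prevent interpolation altogether \cite{BF}.

\paragraph{Approximation and entropy.}
The integral representation of smooth functions used below is known \cite{Bach,Ongie,MSX}, and a short proof is included. The exponent $2d/(d+3)$ in Lemma~\ref{lem:fat} matches the $L_2$ entropy computed by Siegel and Xu \cite{SX}.

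\subsection{Further notation and technical background}

Norms are Euclidean or Frobenius. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $D$, and may change between occurrences. The symbols $O_P$ and $o_P$ denote boundedness and convergence in probability as $n\to\infty$. Write $[z]_b$ for $z$ clipped to $[-b,b]$, and $\bar y:=\operatorname{sgn}(2p_y-1)$ for the Bayes classifier.

Let $\cB(R)$ consist of the functions $x\mapsto\int\sigma(w^\top\tx)\,d\lambda(w)$ on $\ball$, where $\lambda$ is a signed measure on the unit sphere with total variation at most $R$. By Cauchy--Schwarz,
\[
f(\cdot\,;a,W)\in\cB(\|a\|\|W\|),\qquad
|f(x;a,W)-f(x;a,W')|\le\|a\|\|W-W'\| .
\]
For $g\in C_c^\infty(\R^d)$, put $\|g\|_H^2:=\int(1+\|\omega\|)^{d+3}|\hat g(\omega)|^2d\omega$.

The loss is $1$-Lipschitz and satisfies
\[
0\le\ell''\le\min\{\tfrac14,|\ell'|\},\qquad
|\ell'(z)|=1-e^{-\ell(z)}\le\ell(z)\le e^{-z},\qquad
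\ell(z)\ge\tfrac12e^{-z}\ \text{ for }z\ge0 .
\]
Moving $z$ by $\delta$ changes $\ell$ and $|\ell'|$ by a factor of at most $e^{|\delta|}$. Clipping at level $b$ raises $\ell$ by at most $e^{-b}$. Finally, as recorded in \cite{JLT},
\begin{equation}\label{eq:pinsker}
\tfrac12(\Rz(f)-\bRz)^2\le2\,\Cal(f)\le\cR(f)-\bR .
\end{equation}

\section{Discussion and proof sketch of Theorem~\ref{thm:main}}

The proof is organized around the radius $\sqrt{T_n}$. Functions of much smaller norm cannot overfit. Functions of this norm can fit all the labels, but only by spreading each one over a region of mass about $1/n$. Gradient descent reaches this radius after about $T_n$ steps, and after division by $\Lambda_t$ it never exceeds it by more than a constant factor.

\subsection{Key technical lemma}

A function in $\cB(\sqrt{T_n})$ can oscillate on scales far below the spacing of the sample, so its Lipschitz constant does not rule out spikes. However, it has few possible patterns of \emph{differences} between nearby points. On $\R^k$, write $\|v\|_k^2:=\frac1k\sum_iv_i^2$.

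\begin{lemma}\label{lem:diff}
Let $x_i,x_i'\in\ball$ satisfy $\|x_i-x_i'\|\le s$ for $i\le k$. For every $\eps>0$, the set
$\{(g(x_i)-g(x_i'))_{i\le k}:g\in\cB(R)\}$
contains an $\eps$-net for $\|\cdot\|_k$ whose log-cardinality is at most $C(Rs/\eps)^{2d/(d+1)}$.
\end{lemma}

\subsection{Generalization analysis}

Hide each training point among a few fresh points from the same tiny cell. A function with spikes at the training points would identify them within their groups. This takes a number of bits proportional to the sample size, and Lemma~\ref{lem:diff} says that the differences carry too few bits. The result is the following lower bound.

\begin{lemma}[No spikes]\label{lem:spike}
For $\alpha\in(0,1)$ there is $c=c(d,\alpha)>0$ such that the following holds. Let $R>0$, and let $((x_i,y_i))_{i\le k}$ be iid from any distribution $\nu$ on $\ball\times\{-1,0,1\}$. With probability at least $1-e^{-\alpha^2k/2}$, every $g\in\cB(R)$ with $y_ig(x_i)\ge2$ for at least $\alpha k$ indices satisfies
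\[
\nu\big(yg(x)>1\big)\ge c\min\big\{1,(T_k/R^2)^{d/2}\big\}.
\]
\end{lemma}

Applied to the mislabeled examples, this gives a set of constant mass on which the predictor has the wrong sign. Lemma~\ref{lem:diff} also controls the fat-shattering dimension, which yields the upper bounds.

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item If $b$ is fixed and $R_n=o(\sqrt{T_n})$, then $\sup_{g\in\cB(R_n)}|\cR([g]_b)-\hR([g]_b)|=o_P(1)$.
\item Fix $M>0$ and put $\beta:=CM^{d/(d+3)}\ln^2(2+1/M)$. With high probability, every $g\in\cB(\sqrt{MT_n})$ with $y_ig(x_i)\ge3$ on all but $\beta n/8$ examples has $\mu(yg(x)\le1)\le\beta$.
\end{enumerate}
\end{lemma}

\subsection{Approximation analysis, and the proof of Theorem~\ref{thm:main}}

It remains to show that the initial features separate the sample at this same radius. They can reproduce any smooth $g$ at cost $\|g\|_H$, so the following suffices.

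\begin{lemma}\label{lem:sep}
Let $d\ge3$ and fix $\bar p\in(\bRz,1]$. With high probability, some $g\in C_c^\infty(\R^d)$ has $y_ig(x_i)\ge1$ for all $i$ and $\|g\|_H^2\le C\bar p\,T_n$.
\end{lemma}

The construction corrects a smoothed Bayes classifier by one bump per mislabeled point. Unusually close pairs of points are expensive. To handle them, each bump extends to the \emph{second} nearest neighbor and is tilted so as to vanish at the first.

Theorem~\ref{thm:margin} then applies with $\gamma^{-2}$ of order $\bar pT_n$. It places every $f_t/\Lambda_t$ near $\cB(60/\gamma)$, where Lemmas~\ref{lem:spike} and~\ref{lem:gen} take over. A regret inequality shows that the training risk falls below $\bR$ by a constant at time $\xi T_n$, and below $\eps_0$ at time $KT_n$. Details are in Appendix~\ref{app:main}.

\section{Discussion and proof sketch of Theorem~\ref{thm:margin}}

Until time $t_\star$, the outer weights are so small that the inner layer barely moves. A perceptron argument and convexity in $a$ then give $\Gamma_{t_\star}\gtrsim\gamma\|a_{t_\star}\|\|W_{t_\star}\|$. Afterwards, the quantity to track is $\Gamma_t/(\|a_t\|\|W_t\|)$. The usual normalization by $\|a_t\|^2+\|W_t\|^2$ would cost another factor of $\gamma$, since the layers are unbalanced at time $t_\star$.

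Under gradient flow, near-monotonicity of this ratio follows from the chain rule. Under gradient descent, a neuron can cross a kink at every step, and each crossing creates an error of the same order as the progress made. The remedy is to average gradients over blocks of steps, with a random block length. For a block $J=\{s,\dots,s'-1\}$, write $\Delta_Jz:=z_{s'}-z_s$.

\begin{lemma}[Discrete chain rule]\label{lem:chain}
Let $N=2^k$ with $k\ge1$. There is a random partition of $\{0,\dots,N-1\}$ into blocks such that every real sequence $z_0,\dots,z_N$ with $|z_{s+1}-z_s|\le\lambda$ satisfies
\[
\E\sum_J\Big|\Delta_J\sigma(z)-\Big(\frac1{|J|}\sum_{s\in J}\sigma'(z_s)\Big)\Delta_Jz\Big|\le\frac{8\lambda N}{k}.
\]
\end{lemma}

This improves on the trivial bound only by a factor of order $\log N$. But the gradients have size about $e^{-\Gamma_t}$, so the weights are nearly frozen over windows with $\log N$ of order $\Gamma_t$. The remaining error is absorbed by subtracting a multiple of $\gamma^{-2}$ from $\Gamma_t$. Details are in Appendix~\ref{app:margin}.

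\section{Concluding remarks and open problems}\label{sec:open}

\paragraph{One and two dimensions.}
For $d\le2$, the inverse squared nearest neighbor distance has infinite mean, and the proof of Lemma~\ref{lem:sep} fails. Is there a monotone quantity that ignores a few very hard examples?

\paragraph{Frozen outer weights, and depth.}
The first phase relies on a small trained outer layer. Does Theorem~\ref{thm:main} have an analog for all time when that layer is frozen, or for deeper networks?

\paragraph{The exact price of overfitting.}
Experiments suggest that the excess error is linear in $p$ and decreases with dimension \cite{Mallinar,KYS}. The bounds here leave the exponent between $d/(d+3)$ and $3/2$, and do not track how the constants depend on $d$.

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
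\bibitem{Bartlett} P. Bartlett. The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory}, 1998.
\bibitem{BF} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem{Buchholz} S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.
\bibitem{JLT} Z. Ji, J. D. Li, and M. Telgarsky. Early-stopped neural networks are consistent. arXiv:2106.05932, 2021.
\bibitem{JVS} N. Joshi, G. Vardi, and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396, 2023.
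\bibitem{Karhadkar} K. Karhadkar, A. Sietsema, D. Needell, and G. Mont\'ufar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.
\bibitem{KYS} G. Kornowski, G. Yehudai, and O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141, 2023.
\bibitem{LL} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{Mallinar} N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem{MSX} T. Mao, J. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{Ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
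\bibitem{RZ} A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem{RWY} G. Raskutti, M. Wainwright, and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{JMLR}, 2014.
\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 2006.
\bibitem{SS} S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
\bibitem{SX} J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 2024.
\bibitem{Tel} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
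\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WBTY} J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. \emph{ICML}, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and supporting results}\label{app:main}

\subsection{Technical preliminaries}

A finite set is \emph{$\eps$-shattered} by a class if there is a function $h$ such that, for every subset, some member of the class is at least $h+\eps$ on the subset and at most $h$ on the rest. Let $\mathrm{fat}_\eps$ be the largest size of such a set. Clipping a class does not increase $\mathrm{fat}_\eps$.

Three published entropy bounds will be used. In them, $Q$ is any probability measure and $\eps\in(0,1)$.
\begin{itemize}
\item[(F1)] Indicators of halfspaces in $\R^d$ have an $\eps$-net in $L_2(Q)$ of size at most $C\eps^{-2d}$. This is Haussler's packing lemma for set systems with shatter function $O(k^d)$ \cite[Lemma 5.14]{Mat}. It passes from empirical measures to general $Q$ by sampling.
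\item[(F2)] Suppose a class bounded by $1$ has $\eps$-nets in $L_2(Q)$ of size at most $C_0\eps^{-V}$ for all $\eps$. Then its closed convex hull has $\eps$-nets of log-cardinality at most $C_1\eps^{-2V/(V+2)}$, where $C_1$ depends only on $C_0$ and $V$ \cite[Theorem 2.6.9]{VW}.
\item[(F3)] Suppose a class of $[-1,1]$-valued functions on $N$ points has $\mathrm{fat}_{c\eps}\le v$, where $1\le v\le N$. Then it has a supremum-norm $\eps$-net of log-cardinality at most $Cv\ln^2(2N/(v\eps))$, with $c,C$ absolute. This is a weakened form of \cite[(1.4)]{RV}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put $x_i^\tau:=x_i'+\tau(x_i-x_i')$ and $h_w(i):=\int_0^1\one[w^\top\tx_i^\tau>0]\,d\tau$. Then
\[
\sigma(w^\top\tx_i)-\sigma(w^\top\tx_i')=\frac1{\sqrt2}\sum_{l=1}^dw_l\,(x_i-x_i')_l\,h_w(i).
\]
Hence the set in question lies in $\sqrt d\,Rs$ times the closed convex hull of
\[
\mathcal D:=\big\{i\mapsto\pm s^{-1}(x_i-x_i')_l\,h_w(i)\ :\ l\le d,\ \|w\|=1\big\},
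\]
whose members are bounded by $1$. Let $Q$ be the law of $x_i^\tau$ for uniform $i$ and $\tau$. By Jensen's inequality, $\|h_w-h_{w'}\|_k$ is at most the $L_2(Q)$ distance between the corresponding halfspace indicators. By (F1), $\mathcal D$ has $\eps$-nets of size $C\eps^{-2d}$. Now apply (F2) with $V=2d$ and rescale. Moving the centers into the set costs a factor of two in $\eps$. If $\eps\ge\sqrt d\,Rs$, the zero vector alone is a net.
\end{proof}

\begin{lemma}\label{lem:fat}
The class $\cB(R)$ has $\mathrm{fat}_\eps\le C\big(1+(R/\eps)^{2d/(d+3)}\big)$.
\end{lemma}

\begin{proof}
Suppose $v\ge4$ points are $\eps$-shattered, with level function $h$. Partition $\ball$ into at most $v/2$ sets of diameter at most $Cv^{-1/d}$, and pair up points within each set. This gives $k\ge v/4$ disjoint pairs $(x_i,x_i')$. For each $\theta\in\{\pm1\}^k$, some $g_\theta\in\cB(R)$ satisfies
\[
\theta_i\big(g_\theta(x_i)-g_\theta(x_i')-h(x_i)+h(x_i')\big)\ge\eps\qquad\text{for all }i .
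\]
There are at least $e^{k/8}$ sign vectors at mutual Hamming distance at least $k/4$. Their difference vectors are $\eps$-separated in $\|\cdot\|_k$. Lemma~\ref{lem:diff} at accuracy $\eps/3$ gives $v\le C(Rv^{-1/d}/\eps)^{2d/(d+1)}$, which rearranges to the claim.
\end{proof}

\subsection{Generalization proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Constants in this proof may depend on $\alpha$. Put $J:=\lceil10/\alpha\rceil$ and $s:=\min\{1,c_1k^{(d+1)/(2d)}/R\}$. Choose $c_1$ so small that the bound of Lemma~\ref{lem:diff} at accuracy $J^{-3}$ is at most $k/J^2$. Partition $\ball\times\{-1,0,1\}$ into $N\le Cs^{-d}$ cells, each with a single label and diameter at most $s$. Define
\[
\beta:=\frac{k}{J^3(N+k)},\qquad
\mathcal F:=\{g\in\cB(R):\nu(yg>1)\le\beta\},\qquad
Z:=\sup_{g\in\mathcal F}\frac1k\sum_i\one[y_ig(x_i)\ge2].
\]
Note that $\beta\ge c\min\{1,ks^d\}\ge c\min\{1,(T_k/R^2)^{d/2}\}$. It suffices to prove $\E Z\le5/J\le\alpha/2$, since McDiarmid's inequality then gives $\Pr[Z\ge\alpha]\le e^{-\alpha^2k/2}$.

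Let $Q_i$ be the cell of example $i$. Draw $J-1$ companions independently from $\nu(\cdot\mid Q_i)$, and insert the example among them at a uniform position $j_i$. This yields inputs $x_{i,1},\dots,x_{i,J}$, all labeled $y_i$. Define
\[
\psi_{i,j}(g):=\min\Big\{1,\ \sigma\Big(\min_{l\ne j}y_i\big(g(x_{i,j})-g(x_{i,l})\big)\Big)\Big\}.
\]
If $y_ig(x_i)\ge2$ and every companion has $yg\le1$, then $\psi_{i,j_i}(g)=1$. Therefore
\begin{equation}\label{eq:hide}
\one[y_ig(x_i)\ge2]\le\E[\psi_{i,j_i}(g)\mid\text{sample}]+\min\{1,\ J\,\nu(yg>1\mid Q_i)\}.
\end{equation}

For the first term, condition on all the ordered groups. Each group is iid given its cell, so the positions $j_i$ remain independent and uniform. At most one $j$ has $\psi_{i,j}(g)>0$, so $\psi_{i,j_i}(g)$ has conditional mean at most $1/J$. Take a $J^{-3}$-net from Lemma~\ref{lem:diff} for the $kJ(J-1)$ ordered pairs within groups. Replacing $g$ by its net element changes $\frac1k\sum_i\psi_{i,j_i}(g)$ by at most $J^2\cdot J^{-3}$. Hoeffding's maximal inequality over the net gives
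\[
\E\sup_{g\in\cB(R)}\frac1k\sum_i\psi_{i,j_i}(g)\le\frac1J+\frac1J+\sqrt{\frac{k/J^2}{2k}}\le\frac3J .
\]

For the second term, let $n_Q$ count the examples in cell $Q$. Call $Q$ crowded if $n_Q>J(N+k)\nu(Q)$. Summing over cells of positive mass,
\[
\E\frac{n_{Q_i}}{\nu(Q_i)}=\sum_Q\big(1+(k-1)\nu(Q)\big)\le N+k .
\]
By Markov's inequality, the expected fraction of examples in crowded cells is at most $1/J$. For every $g\in\mathcal F$, the other examples contribute at most
\[
\frac Jk\sum_{Q\text{ not crowded}}n_Q\,\nu(yg>1\mid Q)\le\frac{J^2(N+k)\beta}{k}=\frac1J .
\]
Averaging \eqref{eq:hide} over $i$, and taking the supremum and then the expectation, gives $\E Z\le5/J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Note that $T_n^{d/(d+3)}=n$. In the first part, Lemma~\ref{lem:fat} gives $\mathrm{fat}_\eps=o(n)$ for each fixed $\eps$. By (F3), the clipped class has $\eps$-nets on the sample of log-cardinality $o(n)$. The losses are bounded and Lipschitz, so symmetrization and Hoeffding's maximal inequality bound the expected supremum by $2\eps+o(1)$. Let $\eps\to0$.

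The second part follows the ghost sample argument of \cite{Bartlett}. Assume $\beta<1$, as otherwise there is nothing to prove. Suppose some $g$ violates the claim. For large $n$, an independent second sample then contains at least $\beta n/2$ points with $yg\le1$, with probability at least $1/2$.

Condition on the $n$ unordered pairs formed by the two samples. By Lemma~\ref{lem:fat} and (F3), the functions $[g]_3$ have a $\frac12$-net on these $2n$ points of log-cardinality at most $\beta n/20$, provided the constant in $\beta$ is large. For a net element $g'$, mark the points where $yg'\le2$. The element approximating a violator has at most $\beta n/8$ marks in the first sample and at least $\beta n/2$ in the second. Its total number of marks is thus $S\ge\beta n/2$, and the two counts differ by at least $3S/5$. Under independent swaps within pairs, this has probability at most $e^{-9S/50}\le e^{-0.09\beta n}$. A union bound shows that the claim fails with probability at most $2e^{-0.04\beta n}$.
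\end{proof}

\subsection{Approximation proofs}

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item Every $g\in C_c^\infty(\R^d)$, restricted to $\ball$, lies in $\cB(C\|g\|_H)$.
\item With high probability, for every such $g$ there is $z\in\R^m$ with
\[
\|z\|\le C\|g\|_H/\sqrt m,\qquad
\max_i|f(x_i;z,W_0)-g(x_i)|\le C\|g\|_H\Big(\frac{\ln n}m\Big)^{1/4}.
\]
\item For fixed $\eps>0$, there is a random $h_\eps\in C_c^\infty(\R^d)$ with $\sup_\ball|f_0-h_\eps|\le\eps$ and $\|h_\eps\|_H=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}G_v(v^\top x)\,dv$. Here $G_v$ is the real function on $\R$ whose Fourier transform is a constant multiple of $|r|^{d-1}\hat g(rv)$. By Plancherel's theorem,
\[
\int\|G_v\|_{H^2(\R)}^2\,dv\le C\int(1+\|\omega\|)^4\|\omega\|^{d-1}|\hat g(\omega)|^2\,d\omega\le C\|g\|_H^2 .
\]
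Fix a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $c_g(v,b):=(\chi G_v)''(b)$. Taylor's formula gives, for $x\in\ball$,
\begin{equation}\label{eq:rep}
g(x)=\int_{S^{d-1}}\int_{-2}^2c_g(v,b)\,\sigma(v^\top x-b)\,db\,dv,\qquad\|c_g\|_{L_2}\le C\|g\|_H .
\end{equation}
The domain of integration has finite measure, so the claim follows.

\emph{Part 2.} Let $\mathsf K_{ik}:=\E\,\sigma(w^\top\tx_i)\sigma(w^\top\tx_k)$ for a standard Gaussian $w$, and let $\widehat{\mathsf K}$ be the corresponding average over the rows of $W_0$. The summands are subexponential. By Bernstein's inequality, all entries of $\mathsf K-\widehat{\mathsf K}$ have magnitude at most $C\sqrt{\ln(n)/m}$ with high probability.

In the coordinates $w=r(v,-b)$ with $r\in[1,2]$ and $|b|\le2$, the Gaussian has density bounded below. So \eqref{eq:rep} and Cauchy--Schwarz give $\sum_iq_ig(x_i)\le R\sqrt{q^\top\mathsf Kq}$ for all $q\in\R^n$, where $R:=C\|g\|_H$. By the minimax theorem,
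\[
\min_{\|z\|\le R/\sqrt m}\max_i|g(x_i)-f(x_i;z,W_0)|
=\max_{\|q\|_1\le1}\Big(\sum_iq_ig(x_i)-R\sqrt{q^\top\widehat{\mathsf K}q}\Big)
\le R\max_{i,k}|\mathsf K_{ik}-\widehat{\mathsf K}_{ik}|^{1/2}.
\]

\emph{Part 3.} Almost everywhere, the $l$th partial derivative of $f_0$ is $2^{-1/2}\sum_ja_{0,j}(w_{0,j})_l\one[w_{0,j}^\top\tx\ge0]$. This is $\rho/\sqrt2$ times a centered empirical process, indexed by halfspace indicators multiplied by a fixed square-integrable function. Its supremum in absolute value has expectation at most $C$ \cite[Theorem 2.14.1]{VW}. Also $\E f_0(0)^2\le1$. Thus $|f_0(0)|$ and the Lipschitz constant $L$ of $f_0$ on $\R^d$ are $O_P(1)$. Mollify $f_0$ at scale $\eps/(1+L)$, and multiply by a fixed smooth cutoff equal to $1$ on $\ball$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Mollifying $2\bar y\one_\ball$ gives a fixed $g_0\in C_c^\infty$ with $|g_0|\le2$ and $\Pr[Yg_0(X)<1]\le\bar p$. Let $I:=\{i:y_ig_0(x_i)<1\}$. Let $r_i\le s_i$ be the distances from $x_i$ to its nearest and second nearest neighbors in the sample, and let $x_i^*$ be the nearest. Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$, and define
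\[
b_i(x):=\psi\Big(\frac{x-x_i}{s_i}\Big)\Big(1-\frac{\langle x-x_i,\,x_i^*-x_i\rangle}{r_i^2}\Big),
\qquad g:=g_0+3\sum_{i\in I}y_ib_i .
\]
Each $b_i$ equals $1$ at $x_i$ and vanishes at the other sample points. Hence $y_ig(x_i)\ge1$ for all $i$.

\paragraph{The norm of the bumps.}
For $j\ge-1$, put $I_j:=\{i\in I:2^{-j-1}<s_i\le2^{-j}\}$ and $F_j:=\sum_{i\in I_j}y_ib_i$. A set of diameter $2^{-j-1}$ contains at most two points indexed by $I_j$. So each $x$ lies in the supports of at most $C$ terms of $F_j$.

For $l\le d+3$, the derivatives of $b_i$ of order $l$ are bounded by $C(s_i/r_i)s_i^{-l}$. With $\vartheta_j(\omega):=2^{j(d+3)}(1+\|2^{-j}\omega\|^{2(d+3)})$, Plancherel's theorem therefore gives
\[
\int\vartheta_j|\hat F_j|^2\le C\,2^{j(d+3)}\sum_{i\in I_j}(s_i/r_i)^2s_i^d\le C\sum_{i\in I_j}r_i^{-2}s_i^{-1}.
\]
Splitting the sum at $2^j=\|\omega\|$ shows that $\sum_j1/\vartheta_j(\omega)\le C(1+\|\omega\|)^{-d-3}$. Cauchy--Schwarz in $j$ now yields
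\[
\|g\|_H^2\le2\|g_0\|_H^2+CT_n\cdot\frac1n\sum_{i\in I}\zeta_i,\qquad\text{where }\zeta_i:=n^{-3/d}r_i^{-2}s_i^{-1}.
\]

\paragraph{A law of large numbers.}
Condition on $(x_i,y_i)$, and put $U:=\min\{1,n^{1/d}r_i\}$ and $V:=\min\{1,n^{1/d}s_i\}$. The density bound and a union bound over one or two other points give $\Pr[U\le a,\,V\le b]\le Ca^db^d$ for $a,b\in(0,1]$. Since $\zeta_i\le U^{-2}V^{-1}$ and $d>5/2$, summing over dyadic $a,b\le1$ gives
\[
\E[\zeta_i^{5/4}\mid x_i,y_i]\le C\sum_{a,b}a^{d-5/2}b^{d-5/4}\le C .
\]
Let $S:=\frac1n\sum_{i\in I}\min\{\zeta_i,n^{1/4}\}$. Then $\E S\le C\bar p$, and the part removed by truncation has expectation at most $Cn^{-1/16}$. By Stone's lemma \cite[Section 5.3]{DGL}, a point is among the two nearest neighbors of at most $C$ others. Resampling one example therefore changes $S$ by at most $Cn^{-3/4}$. The Efron--Stein inequality gives $\operatorname{Var}S\le Cn^{-1/2}$. Thus $\frac1n\sum_{i\in I}\zeta_i\le C\bar p+o_P(1)$, which completes the proof.
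\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\bar p:=2\bRz$ if $\bRz>0$, and any fixed $\bar p\in(0,1]$ otherwise. All assertions below hold with high probability. In particular, $\eta\|W_0\|^2\in[\frac1{16},\frac14]$.

\paragraph{Comparators.}
Fix $g^*\in C_c^\infty$ and $\eps>0$. Applying Lemma~\ref{lem:smooth} to $g^*-h_\eps$ and adding $a_0$ gives a vector $z$ with
\begin{equation}\label{eq:comp}
\|z-a_0\|=O_P(m^{-1/2}),\qquad\max_i|f(x_i;z,W_0)-g^*(x_i)|\le2\eps .
\end{equation}
One can arrange $\cR(g^*)\le\bR+\eps$ by clipping and mollifying $\phi^{-1}(p_y)$.

\paragraph{The hypotheses of Theorem~\ref{thm:margin}.}
Apply Lemma~\ref{lem:smooth} to the function from Lemma~\ref{lem:sep}. Since $T_n\le n^2$ and $m\ge n^5$, the approximation error is $o(1)$. Normalizing the resulting vector gives (H1) with the deterministic value
\[
\gamma:=c\,(\bar p\,T_n)^{-1/2}.
\]
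Then $\kappa$ is of order $\sqrt{m/T_n}$, which tends to infinity. Condition (H2) follows from \eqref{eq:comp} with $g^*=0$ and $\eps=1/2$. Condition (H3) holds because $\|W_0\|\ge n^{5/2}$ and $n\le T_n\le n^2$.

\paragraph{Norm control for all time.}
For fixed $\eps>0$, define $g_t:=h_\eps+f(\cdot\,;a_t-a_0,W_t)$ for $t<t_\star$, and $g_t:=f_t$ otherwise. In the first case, $|f_t-g_t|\le\eps+\|W_t-W_0\|\le\eps+4\Lambda_t/\kappa$ and $g_t\in\cB(O_P(1)+24\Lambda_t/\gamma)$. Together with the second part of Theorem~\ref{thm:margin}, this gives
\begin{equation}\label{eq:norm}
g_t\in\cB(60\Lambda_t/\gamma)\quad\text{and}\quad\sup_\ball|f_t-g_t|\le\eps\Lambda_t\qquad\text{for all }t\ge0 .
\end{equation}

\paragraph{A regret inequality for early times.}
Let $1\le t=O(T_n)$. Before $t_\star$, each step moves $a$ by $O(m^{-1/2})$. Hence $\|a_s\|\le2$ for $s\le t$, so $t<t_\star$ and $\|W_s-W_0\|\le2\eta t=O(n^{-3})$. The function $\hR(\cdot,W_s)$ is convex and $(1/\eta)$-smooth. For every $z$, it follows that
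\[
\|a_{s+1}-z\|^2\le\|a_s-z\|^2+2\eta\big(\hR(z,W_s)-\hR(a_{s+1},W_s)\big).
\]
If $\|z\|\le2$, the two risks are within $O(n^{-3})$ of $\hR(z,W_0)$ and $\hR(f_{s+1})$. Summing over $s<t$ and using monotonicity of the risk,
\begin{equation}\label{eq:regret}
\frac{\|a_t-z\|^2}{2\eta t}+\hR(f_t)\le\hR(z,W_0)+\frac{\|a_0-z\|^2}{2\eta t}+O(n^{-3}).
\end{equation}
Theorem~\ref{thm:margin} also shows that such bounds persist:
\begin{equation}\label{eq:persist}
\hR(f_{t'})\le\max\{\hR(f_t),\,e^{-1/\gamma^2}\}\qquad\text{for all }t'\ge t .
\end{equation}

\paragraph{Part 1.}
Fix $\eps,b>0$ and write $t=t_n$. Take $z$ from \eqref{eq:comp}, with $\cR(g^*)\le\bR+\eps$. Then \eqref{eq:regret} gives
\[
\hR(f_t)\le\bR+3\eps+o_P(1),\qquad\|a_t-a_0\|\|W_t\|=O_P(\sqrt t).
\]
So $f_t$ is uniformly within $2\eps$ of $g_t\in\cB(R_n)$, where $R_n:=(t_nT_n)^{1/4}=o(\sqrt{T_n})$. By Lemma~\ref{lem:gen},
\[
\cR([f_t]_b)\le\hR([f_t]_b)+4\eps+o_P(1)\le\bR+7\eps+e^{-b}+o_P(1).
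\]
Apply \eqref{eq:pinsker} to $[f_t]_b$, and note that $|\phi(f_t)-\phi([f_t]_b)|\le e^{-b}$. Since $\eps$ and $b$ were arbitrary, $\Cal(f_t)=o_P(1)$. The claim for $\Rz$ follows from \eqref{eq:pinsker}.

\paragraph{Part 3.}
Let $\eps_0\le e^{-2}$, to be fixed below. Use \eqref{eq:regret} with $t=\lceil KT_n\rceil$ and $z=\bar a+\lambda u/\kappa$, where $\lambda\ge1$ is a constant. This comparator has margins at least $2\lambda-1\ge\lambda$. Since $\eta\kappa^2\ge\gamma^2/16$,
\[
\hR(f_t)\le e^{-\lambda}+C\lambda^2/K+o(1).
\]
Choosing $\lambda$ and then $K$ large makes this at most $\eps_0$. By \eqref{eq:persist}, the same holds at all later times.

Now take any $t$ with $\hR(f_t)\le\eps_0$, so that $\Lambda_t=\Gamma_t$. Use \eqref{eq:norm} with $\eps=1/10$, and put $g:=10g_t/\Gamma_t$. Then $g\in\cB(\sqrt{MT_n})$ with $M=C\bar p$, and $|g-10f_t/\Gamma_t|\le1$. In particular,
\begin{equation}\label{eq:sign}
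yg(x)>1\quad\Longrightarrow\quad yf_t(x)>0 .
\end{equation}
The fraction of examples with $y_if_t(x_i)<\Gamma_t/2$ is at most $e^{-\Gamma_t}/\ell(\Gamma_t/2)\le2\sqrt{\eps_0}$. All other examples have $y_ig(x_i)\ge4$.

For the upper bound, require $2\sqrt{\eps_0}\le\beta/8$, with $\beta$ as in Lemma~\ref{lem:gen}. That lemma and \eqref{eq:sign} give $\Rz(f_t)\le\beta\le C\bar p^{\,d/(d+3)}\ln^2(2/\bar p)$.

For the lower bound, use noisiness to choose $\theta>0$ such that
\[
E:=\{(x,y):y\ne\bar y(x),\ |2p_y(x)-1|\ge\theta\}
\]
has mass $q>0$. Note that $q\le p$. The number $k$ of examples in $E$ is at least $qn/2$, and given $k$ they are iid from $\nu:=\mu(\cdot\mid E)$. Require also $2\sqrt{\eps_0}\le q/4$, so that at least half of them have $y_ig(x_i)\ge4$. Lemma~\ref{lem:spike} with $\alpha=1/2$ and \eqref{eq:sign} give
\[
\frac1q\int_X\min\{p_y,1-p_y\}\,d\mu_x=\nu(yf_t>0)\ge c\,q^{(d+3)/2}p^{-d/2},
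\]
where $X:=\{x:|2p_y(x)-1|\ge\theta,\ \bar y(x)f_t(x)<0\}$. Since $\Rz(f_t)-\bRz\ge\theta\mu_x(X)$, this provides $c_\mu$. If $\min\{p_y,1-p_y\}\equiv p$, take $\theta=1-2p$. Then $q=p$, and the display reads $\mu_x(X)\ge cp^{3/2}$.

Both lemmas hold uniformly over $\cB(\sqrt{MT_n})$, so these conclusions hold for all such $t$ simultaneously.

\paragraph{Part 2.}
The first step is to show that the training risk falls below the Bayes risk. Take $z$ from \eqref{eq:comp}, with $\cR(g^*)\le\bR+\eps$. For $\tau\in(0,1]$, the vector $z':=z+\tau u/\kappa$ increases every margin by at least $\tau$. A fraction at least $p-o_P(1)$ of the examples have $y_ig^*(x_i)\le0$, and $|\ell'|\ge1/4$ on $(-\infty,1]$. Thus \eqref{eq:regret} with comparator $z'$ at time $\lceil\xi T_n\rceil$ bounds the training risk by
\[
\bR+3\eps-p\tau/4+C\tau^2/\xi+o_P(1).
\]
Choose $\tau$ and then $\eps$ small. By \eqref{eq:persist} and $\bR>0$, there is $\delta\in(0,1)$ such that $\hR(f_t)\le\bR-10\delta$ for all $t\ge\xi T_n$.

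Consider such a $t$. If $\hR(f_t)\le\eps_0$, then Part 3 and \eqref{eq:pinsker} give $\Cal(f_t)\ge c_\mu^2/4$. Otherwise $\Lambda_t\le\ln(1/\eps_0)$. Then \eqref{eq:norm} with $\eps=\delta/\ln(1/\eps_0)$ provides $g_t\in\cB(M'\sqrt{T_n})$ with $|f_t-g_t|\le\delta$, where $M'$ depends only on $\mu$.

Fix $b\ge1$ with $e^{-b}\le\delta$. Let $h\in C_c^\infty$ be a fixed function with $|h|\le b$, to be chosen below. Since $\hR(h)\ge\bR-\delta$ and $\hR([f_t]_b)\le\bR-9\delta$, the sample mean of $|[f_t]_b-h|$ is at least $8\delta$. This function is at most $2b$. So for some sign $s$, at least $\delta n/b$ examples satisfy $s([f_t]_b-h)\ge4\delta$.

Define artificial labels $y^s(x):=s\,\one[sh(x)\le b-4\delta]$. The examples just found have $y^s=s$ and $y^s(g_t-h)\ge3\delta$. Apply Lemma~\ref{lem:spike}, for each of the two signs, to the law of $(X,y^s(X))$ and the function $2(g_t-h)/(3\delta)$. It gives
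\[
\mu_x\big(y^s(g_t-h)>3\delta/2\big)\ge\beta'
\]
for a constant $\beta'>0$. This constant does not depend on $h$, because $h\in\cB(\sqrt{T_n})$ for large $n$. On the displayed set, $s(f_t-h)>\delta/2$ and $sh\le b-4\delta$, so $|[f_t]_b-h|>\delta/2$.

Finally, choose $h$ within $\delta/4$ of $\bar f:=[\phi^{-1}(p_y)]_b$ outside a set of mass $\beta'/2$. On a set of mass at least $\beta'/2$,
\[
|\phi(f_t)-p_y|\ge|\phi([f_t]_b)-\phi(\bar f)|\ge\phi'(b)\,\delta/4 .
\]
This bounds $\Cal(f_t)$ below by a constant depending only on $\mu$ and $\xi$. \qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Choose $l$ uniformly from $\{1,\dots,k\}$, and then a uniform residue modulo $2^l$. Cut at every time in $\{1,\dots,N-1\}$ with that residue. Each block has length at most $2^l$.

Consider a block with endpoints $s<s'$. If $\sigma'(z_s)=\dots=\sigma'(z_{s'})$, its error is zero. Otherwise the sequence crosses zero within the block, so $|z_s|$ and $|z_{s'}|$ are at most $\lambda2^l$. Since $|\sigma(z)-bz|\le|z|$ for $b\in[0,1]$, the error is in both cases at most $e_l(z_s)+e_l(z_{s'})$, where $e_l(z):=|z|\one[|z|\le\lambda2^l]$.

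Each interior time is a cut with probability $2^{-l}$. Given $l$, the expected total error is therefore at most
\[
2\lambda2^l+2\sum_{0<s<N}2^{-l}e_l(z_s).
\]
For every $z$, a geometric sum gives $\sum_l2^{-l}e_l(z)\le2\lambda$. Summing the display over $l\le k$ thus gives at most $8\lambda N$. Divide by $k$.
\end{proof}

In the rest of this appendix, all constants are absolute. Write $A_t:=\|a_t\|$, $B_t:=\|W_t\|$, and $L_t:=\hR(f_t)$. Put $r_{t,i}:=|\ell'(y_if_t(x_i))|/n$ and $G_t:=\sum_ir_{t,i}\le\min\{1,L_t\}$. The updates are
\[
a_{t+1}-a_t=\eta\sum_ir_{t,i}\,y_i\,\sigma(W_t\tx_i),\qquad
w_{t+1,j}-w_{t,j}=\eta\,a_{t,j}\sum_ir_{t,i}\,y_i\,\sigma'(w_{t,j}^\top\tx_i)\,\tx_i .
\]
Hence $\|a_{t+1}-a_t\|\le\eta G_tB_t$ and $\|W_{t+1}-W_t\|\le\eta G_tA_t$. Condition (H1) forces $\gamma\le1/2$. So (H3) gives $\kappa\ge K_0/\gamma\ge2K_0$, and also $\eta\le1$.

\subsection{The first phase}

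\paragraph{The features remain separating.}
For $t\le t_\star$, the claim is that
\begin{equation}\label{eq:lazy}
\|W_t-W_0\|\le\tfrac14\langle u,a_t-a_0\rangle,\qquad A_t\le\kappa/2 .
\end{equation}
These bounds imply $\|W_t-W_0\|\le\kappa$, and therefore
\[
\tfrac12B_0\le B_t\le\tfrac32B_0,\qquad\eta B_t^2\le\tfrac9{16},\qquad y_if(x_i;u,W_t)\ge\kappa .
\]
Suppose they hold at some $t<t_\star$. Then $\langle u,a_{t+1}-a_t\rangle\ge\eta G_t\kappa$, whereas $\|W_{t+1}-W_t\|\le\eta G_t\kappa/4$. Also $A_{t+1}\le\kappa/4+1\le\kappa/2$. This proves \eqref{eq:lazy} by induction.

\paragraph{The risk decreases.}
Let $t<t_\star$. The function $\hR(\cdot,W_t)$ is $(B_t^2/4)$-smooth, and its gradient at $a_t$ has norm at least $\kappa G_t$. Updating $a$ therefore lowers the risk by at least $\frac78\eta\kappa^2G_t^2$, and moves each prediction by at most $9/16$. Updating $W$ then moves each prediction by at most $\eta G_t\kappa^2/8\le1/128$. Throughout, each $|\ell'|$ stays within a factor $e$ of its value at time $t$. The second update thus raises the risk by at most $\frac e8\eta\kappa^2G_t^2$, and so $L_{t+1}\le L_t$.

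\paragraph{The outer weights are small relative to $\Lambda_t$.}
Fix $t\le t_\star$. Put $\lambda:=4\Lambda_t/\kappa$ and $z:=\bar a+\lambda u$, so that $\|a_0-z\|\le2\lambda$. Suppose $s<t$ and $\|a_s-z\|\le2\lambda$. Then $\|W_s-W_0\|\le\lambda$ by \eqref{eq:lazy}. Since $\|\bar a\|\le2$,
\[
y_if(x_i;z,W_s)\ge\lambda\kappa-1-2\lambda\ge2\Lambda_t-1\ge\Gamma_t+1 .
\]
Hence $\hR(z,W_s)\le L_t/2\le L_s/2$. By convexity in $a$ and $G_s^2\le L_s$,
\[
\|a_{s+1}-z\|^2\le\|a_s-z\|^2-2\eta\big(L_s-\hR(z,W_s)\big)+\eta^2B_s^2G_s^2\le\|a_s-z\|^2 .
\]
Induction on $s$ gives $\|a_t-a_0\|\le4\lambda=16\Lambda_t/\kappa$. This proves the first part of the theorem.

If $t_\star$ were infinite, the weights would be bounded and $G_t$ would be bounded below. Then $\langle u,a_t\rangle\to\infty$, a contradiction.

\subsection{The second phase}

Put $\gamma':=\gamma/60$ and $\Gamma_*:=K_1/\gamma^2$, where $K_1\ge10$ is a large absolute constant. Take $K_0$ large enough that $K_0^2\ge160K_1$. Call a time $t$ \emph{good} if
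\[
\Gamma_t\ge\Gamma_*+\gamma'A_tB_t,\qquad1\le A_t\le2B_t,\qquad B_t\ge1 .
\]
At $t=t_\star$, the first phase gives $\Lambda_t\ge\kappa(A_t-1)/16\ge\kappa A_t/20>2$, so $\Gamma_t\ge\kappa A_t/20$. This is at least $\gamma A_tB_t/30$, and also at least $\kappa^2/80\ge2\Gamma_*$. Averaging the two bounds, and noting $A_t\le\kappa/2\le B_t$, shows that $t_\star$ is good.

Let $t$ be good, and drop the subscript $t$. The goal is to show that $t+N$ is good, where $N:=2^{\lfloor\Gamma/2\rfloor}$. A superscript $+$ denotes a value at time $t+N$, and $s$ ranges over the window between the two times.

\paragraph{Almost nothing changes within a window.}
Goodness gives $A,B\le\Gamma/\gamma'\le\Gamma^2$, and (H3) gives $\ln(2n)\le\Gamma_*/10$. Put
\[
\tau:=\eta NG\le e^{-\Gamma/2},\qquad q_i:=r_i/G,\qquad P:=\sum_iq_iy_if(x_i;a,W),\qquad S:=A^{-2}+B^{-2}.
\]
Let $\varepsilon$ stand for any scalar, vector, or matrix of norm at most $C\Gamma^Ce^{-\Gamma/2}$, possibly different at each occurrence. By taking $K_1$ large, each such term is at most $1/\Gamma$.

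While the weights are within $\Gamma^{-3}$ of $(a,W)$, the predictions are within $1$ of their values at time $t$. Then $G_s\le eG$, and each step has length at most $C\eta G\Gamma^2$. Since $C\tau\Gamma^2\le\Gamma^{-3}$, induction shows that this persists throughout the window. In total, the weights move by at most $C\tau\Gamma^2$ and the predictions by at most $C\tau\Gamma^4$. Consequently $r_{s,i}=Gq_i(1+\varepsilon)$.

At time $t$, every example has loss at most $ne^{-\Gamma}\le e^{-0.9\Gamma}$. So every margin is at least $\Gamma-\ln(2n)$, and
\begin{equation}\label{eq:P}
P\ge\Gamma-\Gamma_*/10,\qquad G/L=1+\varepsilon .
\end{equation}

\paragraph{Growth of the norms.}
By homogeneity in each layer,
\[
\langle a_s,a_{s+1}-a_s\rangle=\langle W_s,W_{s+1}-W_s\rangle=\eta\sum_ir_{s,i}\,y_if_s(x_i).
\]
Thus both $A_{s+1}^2-A_s^2$ and $B_{s+1}^2-B_s^2$ have the form $2\eta G(P+\varepsilon)$. Both norms increase, and the inequality $A_s\le2B_s$ is preserved. Summing over the window and using the AM--GM inequality,
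\begin{equation}\label{eq:growth}
\frac{A^+B^+}{AB}\le1+\tau(PS+\varepsilon).
\end{equation}

\paragraph{Growth of the weighted margin.}
Let $h(V):=\sum_iq_iy_i\sigma(V\tx_i)\in\R^m$, so that $P=\langle a,h(W)\rangle$. With $q$ held fixed, the change in $P$ over the window is
\[
\Delta P:=\langle a^+-a,\,h(W^+)\rangle+\langle a,\,h(W^+)-h(W)\rangle .
\]
For the first term, $a^+-a=\tau(h(W)+\varepsilon)$ and $h(W^+)=h(W)+\varepsilon$, while $\|h(W)\|\ge P/A$. So this term is at least $\tau(P^2/A^2+\varepsilon)$.

For the second term, let $V_s$ be the matrix with rows $a_j\sum_iq_iy_i\sigma'(w_{s,j}^\top\tx_i)\tx_i$. It satisfies
\[
\|V_s\|\le A,\qquad W_{s+1}-W_s=\eta G(V_s+\varepsilon),\qquad
\langle V_s,W\rangle=\langle V_s,W_s\rangle+\varepsilon=P+\varepsilon .
\]
The average $\overline V_J$ over any block $J$ therefore has norm at least $(P+\varepsilon)/B$, and
\[
\langle\overline V_J,\Delta_JW\rangle\ge\eta G|J|\,(P^2/B^2+\varepsilon).
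\]
Partition the window as in Lemma~\ref{lem:chain}. Let $E_{ij}$ be the total error in that lemma for the sequence $z_s=w_{s,j}^\top\tx_i$. Expanding $h$ block by block,
\[
\langle a,\,h(W^+)-h(W)\rangle\ge\sum_J\langle\overline V_J,\Delta_JW\rangle-\sum_{i,j}q_i|a_j|E_{ij}.
\]
This sequence has increments at most $e\eta G\alpha_j$, where $\alpha_j:=\max_s|a_{s,j}|$. The vector $\alpha$ has norm at most $A+\sum_s\|a_{s+1}-a_s\|\le2A$. By Lemma~\ref{lem:chain} and Cauchy--Schwarz, the last sum in the display has expectation at most $C\tau A^2/\Gamma$. The left side does not depend on the partition. Taking expectations and adding the first term,
\[
\Delta P\ge\tau\big(P^2S-CA^2/\Gamma+\varepsilon\big).
\]

\paragraph{The end of the window is good.}
Taylor's theorem with $\ell''\le|\ell'|$ gives $L^+\le L-G\,\Delta P+CG(\tau\Gamma^4)^2$. Combining this with \eqref{eq:P} and $|\Delta P|\le C\tau\Gamma^4$,
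\[
\Gamma^+-\Gamma\ge1-L^+/L\ge\Delta P+\tau\varepsilon .
\]
Now use \eqref{eq:growth}, \eqref{eq:P}, and $A\ge1$. For an absolute constant $C_1$ that does not depend on $K_1$,
\[
(\Gamma^+-\Gamma_*)-(\Gamma-\Gamma_*)\frac{A^+B^+}{AB}
\ \ge\ \tau\Big(PS\,(P-\Gamma+\Gamma_*)-\frac{C_1A^2}{\Gamma}\Big)
\ \ge\ \tau\Big(\frac{\Gamma\,\Gamma_*}{2A^2}-\frac{C_1A^2}\Gamma\Big).
\]
Goodness gives $A^4\le4A^2B^2\le4\Gamma^2/\gamma'^2$. So the right side is nonnegative once $K_1\ge8\cdot60^2\,C_1$. It follows that $\Gamma^+-\Gamma_*\ge\gamma'A^+B^+$, and $t+N$ is good.

\paragraph{Conclusion.}
By induction, every $s\ge t_\star$ lies in a window that starts at a good time. Within the window, $\Gamma_s\ge\Gamma-1$ and $\gamma'A_sB_s\le\gamma'AB+1$. Hence
\[
\Gamma_s\ge\gamma'A_sB_s+\Gamma_*-2\ge\gamma'A_sB_s+\gamma^{-2}.
\]
Every margin at time $s$ is at least $\Gamma_s-\ln(2n)$, which is at least $\gamma'A_sB_s$ by (H3).

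Finally, $B_s$ is increasing, with $B_{s+1}^2-B_s^2\ge2\eta\gamma'G_s$. If it were bounded, then $A_s\le2B_s$ would be bounded too, and $G_s$ would be bounded below. This contradicts the increment bound. So $B_s\to\infty$, and therefore $\Gamma_s\to\infty$. \qed

\end{document}
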